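\documentclass[11pt]{article}
\usepackage{a4wide,amsmath,amsthm,amssymb}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\DeclareMathOperator{\var}{Var}
\DeclareMathOperator{\tr}{tr}
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\widehat{\mathbb{F}}}
\newcommand{\ind}[1]{\mathbf{1}\{#1\}}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{On the smallest asymptotic variance of the empirical distribution function of Gaussian vector components:\\ a sharp threshold and an uncomputability theorem}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Delattre and Roquain described the limits of the empirical distribution function (e.d.f.) of the components of an $m$-dimensional Gaussian vector under a ``vanishing second order'' assumption on its correlation matrix $\Gamma$. At rate $\sqrt m$, this assumption reads $m^{-1}\sum_{i\ne j}\Gamma_{i,j}^2\to0$, and the limit covariances form a one-parameter family with a least element. We study how far this picture extends when the same quantity is only asymptotically bounded by $\kappa$. For $\kappa\le1/4$, we list all the limit covariances and give a formula for the smallest asymptotic variance of every square integrable linear functional. The formula fails for every $\kappa>1/4$. When $\kappa$ exceeds an absolute constant, no effective description exists: no algorithm takes a rational linear combination of values of the e.d.f., with any number of terms, and returns its smallest asymptotic variance to a prescribed accuracy. Finally, at a single point $t$, the minimal variance of Delattre and Roquain is a lower bound for all correlation matrices if and only if $t\wedge(1-t)\le t_c$, where $0.34<t_c<0.39$. We draw a consequence for multiple testing.
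\end{abstract}

\noindent\textbf{AMS subject classifications:} Primary 60F17; secondary 62G30, 03D35.\\
\textbf{Keywords:} empirical distribution function, Gaussian triangular arrays, negative correlation, Hermite polynomials, subgroup tests, false discovery proportion.

\section{Introduction}

\subsection{Motivation and background}

In large-scale testing, the false discovery proportion (FDP) of the Benjamini--Hochberg (BH) procedure inherits its fluctuations from an empirical distribution function (e.d.f.). Correlation between the test statistics usually amplifies these fluctuations. However, Delattre and Roquain \cite{DR} observed that negative correlations can reduce them, down to an explicit minimal covariance.

The framework of \cite{DR} allows an arbitrary, non-stationary arrangement of the correlations. In exchange, it requires them to act only through the first term of the Hermite expansion. This raises two questions. Which limits appear when the other terms are allowed to survive? And how small can the asymptotic variance then be made? We show that both questions have explicit answers up to a sharp threshold, and that further on the second one cannot be answered by any algorithm.

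\subsection{Presentation of the main result}

Let $Y\sim\mathcal N(0,\Gamma)$, where $\Gamma=\Gamma^{(m)}$ is an $m\times m$ correlation matrix, possibly singular. Let $\Phi$ be the upper tail function and $\phi$ the density of $Z\sim\mathcal N(0,1)$. Put $I(t)=t$, $c_1=\phi\circ\Phi^{-1}$ and
\[
\F_m(t)=\frac1m\sum_{i=1}^m\ind{\Phi(Y_i)\le t},\qquad
\theta_\Gamma=\frac1m\sum_{i\ne j}\Gamma_{i,j},\qquad
\kappa_\Gamma=\frac1m\sum_{i\ne j}\Gamma_{i,j}^2 .
\]
Assume that $\theta_\Gamma\to\theta\in[-1,\infty)$, that $\kappa_\Gamma\to0$, and that a fourth order condition holds. Then Theorem~3.1 of \cite{DR} shows that $\sqrt m(\F_m-I)$ converges to a Gaussian process with covariance $t\wedge s-ts+\theta c_1(t)c_1(s)$. The least of these covariances is
\[
\widetilde K(t,s)=t\wedge s-ts-c_1(t)c_1(s).
\]

Let us replace $\kappa_\Gamma\to0$ by $\limsup\kappa_\Gamma\le\kappa$. For a square integrable $h:\R\to\R$, denote by $V_\kappa(h)$ the smallest limit of $m^{-1}\var\sum_ih(Y_i)$ under this constraint. The value $\kappa=\infty$ means that there is no constraint. Step functions $h$ correspond to the linear combinations $\sum_ja_j\F_m(t_j)$. We find two regimes.
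\begin{itemize}
\item[(i)] If $\kappa\le1/4$, positive semidefiniteness puts no restriction on the limiting distribution of the correlations, apart from $\theta\ge-1$. All the limit covariances can be listed, and $V_\kappa(h)$ is obtained by minimizing one explicit function on $[-1,1]$. Both statements fail in this form for every $\kappa>1/4$ (Theorem~\ref{th:quarter}).
\item[(ii)] There is an absolute constant $\kappa_1$ such that, for $\kappa_1\le\kappa\le\infty$, the map $h\mapsto V_\kappa(h)$ is not computable, either on rational step functions or on rational polynomials in one variable (Theorem~\ref{th:main}). The number of steps, or the degree, is not bounded in this statement.
\end{itemize}

Our main result is (ii). It shows that every mechanical method for producing valid lower bounds on the variance, for instance a hierarchy of semidefinite programs, stays a positive distance below the optimum for some $h$.

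The difficulty is that the problem leaves very little room for an encoding. The variables are scalar, they all have the same law, and the same function is applied to each of them. Moreover, the variance sees only the histogram of the entries of $\Gamma$, through a power series with nonnegative coefficients. We show that upper bounds on the moments of this histogram can nevertheless force $\Gamma$ to contain a finite action of a free group that obeys prescribed local rules.

\subsection{Relation to existing literature}

Limit theorems for the e.d.f.\ of stationary Gaussian sequences are given in \cite{DT,CM}. For general correlation matrices, the covariance expansion can be found in \cite{SL}, and \cite{AS,Hou,HS} give consistency results and upper bounds on the error. These works start from a given $\Gamma$. To our knowledge, the set of all limit covariances had not been determined beyond the regime of \cite{DR}.

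Minimizing a variance over couplings is the subject of antithetic sampling \cite{HM,CrM}. The regular simplex, that is, equi-correlation $-1/(m-1)$, has recently been proved optimal for several specific criteria \cite{CLP,Mul}. Geometrically, our problem is a pair energy minimization on spheres, as in \cite{CK}, except that both the dimension and the number of points are free. Regime (i) is reminiscent of the realizability of pair correlations at low density \cite{KLS}. Its proof rests on the Kesten--McKay law \cite{McK} and on Jiang's version of the Alon--Boppana bound \cite{Jiang}.

Undecidability is known for inequalities between graph densities \cite{HN}, for inequalities between symmetric functions \cite{DS}, and for periodic energy minimization on lattices \cite{ADGP}. Our source of hardness is the theorem on subgroup tests with which Bowen, Chapman, Lubotzky and Vidick \cite{BCLV,BCV} refuted the Aldous--Lyons conjecture. We use it as a black box. Our contribution is the reduction from subgroup tests to scalar Gaussian variances.

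\subsection{Organization of the paper}

Section~\ref{sec:prel} parametrizes the limit covariances. The two theorems are stated and illustrated in Section~\ref{sec:main}, and Section~\ref{sec:fdp} deals with the FDP. The theorems are proved in Sections~\ref{sec:proof1} and~\ref{sec:proof2}. Technical lemmas and auxiliary proofs are gathered in two appendices.

\section{Preliminaries: covariance of $\F_m$ with a bounded second order}\label{sec:prel}

Expand $h=\sum_{\ell\ge0}b_\ell H_\ell/\sqrt{\ell!}$ in Hermite polynomials. Mehler's formula gives
\begin{equation}\label{eq:mehler}
\frac1m\var\sum_{i=1}^mh(Y_i)=\sum_{\ell\ge1}b_\ell^2S_\ell(\Gamma),
\qquad S_\ell(\Gamma)=\frac1m\sum_{i,j}\Gamma_{i,j}^\ell\ge0 .
\end{equation}
Let us introduce a finite measure and a continuous function on $[-1,1]$:
\[
\sigma_\Gamma=\frac1m\sum_{i\ne j}\Gamma_{i,j}^2\,\delta_{\Gamma_{i,j}},
\qquad g_h(\rho)=\sum_{\ell\ge2}b_\ell^2\rho^{\ell-2}.
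\]
The total mass $|\sigma_\Gamma|$ is $\kappa_\Gamma$, and \eqref{eq:mehler} becomes
\begin{equation}\label{eq:var}
\frac1m\var\sum_{i=1}^mh(Y_i)=\var h(Z)+\theta_\Gamma b_1^2+\int g_h\,d\sigma_\Gamma .
\end{equation}

Call $(\theta,\sigma)$ \emph{attainable} if it belongs to the closure of the set of pairs $(\theta_\Gamma,\sigma_\Gamma)$. Here $\Gamma$ ranges over correlation matrices of all sizes, and finite measures carry the weak topology. Block-diagonal matrices show that the attainable pairs form a convex set. With $c_\ell(t)=H_{\ell-1}(\Phi^{-1}(t))c_1(t)$, put
\[
K_{\theta,\sigma}(t,s)=t\wedge s-ts+\theta c_1(t)c_1(s)
+\sum_{\ell\ge2}\frac{c_\ell(t)c_\ell(s)}{\ell!}\int\rho^{\ell-2}d\sigma(\rho).
\]
The next proposition is proved in Appendix~\ref{app:aux}.

\begin{proposition}\label{prop:limits}
Every pointwise limit of the covariance of $\sqrt m\,\F_m$ is of the form $K_{\theta,\sigma}$ with $(\theta,\sigma)$ attainable. Conversely, let $(\theta,\sigma)$ be attainable. Then there is a sequence $\Gamma^{(m)}$ along which $(\theta_\Gamma,\sigma_\Gamma)\to(\theta,\sigma)$ and $\sqrt m(\F_m-I)$ converges, in the Skorokhod topology, to a continuous centered Gaussian process with covariance $K_{\theta,\sigma}$. Moreover, $(\theta',\sigma)$ is attainable for every $\theta'\ge-1$.
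\end{proposition}

Consequently, for $\kappa\in[0,\infty]$,
\begin{equation}\label{eq:V}
V_\kappa(h)=\var h(Z)-b_1^2+\inf\Big\{\int g_h\,d\sigma:\ (-1,\sigma)\text{ attainable},\ |\sigma|\le\kappa\Big\},
\end{equation}
and $V_\infty(h)$ is the infimum of \eqref{eq:mehler} over all $m$ and $\Gamma$. The setting of \cite{DR} is $\sigma=0$, and $\widetilde K=K_{-1,0}$.

\section{Main result}\label{sec:main}

\subsection{Statement}

\begin{theorem}\label{th:quarter}
(i) Every pair $(\theta,\sigma)$ with $\theta\ge-1$ and $|\sigma|\le1/4$ is attainable. Hence, for $\kappa\le1/4$ and every square integrable $h$,
\begin{equation}\label{eq:formula}
V_\kappa(h)=\var h(Z)-b_1^2+\kappa\Big(0\wedge\min_{[-1,1]}g_h\Big).
\end{equation}
(ii) If $(\theta,\kappa\delta_{-w})$ is attainable, with $0<w\le1$, then $\kappa\le1/4+w^2$. For every $\kappa\in(1/4,\infty)$, formula \eqref{eq:formula} fails for some polynomial of degree four.
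\end{theorem}

A \emph{rational step function} is a finite sum $h(y)=\sum_ja_j\ind{\Phi(y)\le t_j}$ with rational $a_j$ and $t_j$. For such a function, $m^{-1}\sum_ih(Y_i)=\sum_ja_j\F_m(t_j)$.

\begin{theorem}\label{th:main}
There is an absolute constant $\kappa_1$ such that, for every $\kappa\in[\kappa_1,\infty]$, the set
\[
\{(h,v):\ h\text{ rational step function},\ v\in\mathbb Q,\ V_\kappa(h)>v\}
\]
is not recursively enumerable. In particular, no algorithm takes $h$ and a rational $\eps>0$ and returns $V_\kappa(h)$ within $\eps$. The same holds with polynomials $h\in\mathbb Q[y]$ in place of step functions.
\end{theorem}

\subsection{Examples}

\paragraph{One value of the e.d.f.}
For a single indicator, we can say exactly when the minimal variance of \cite{DR} remains minimal without any assumption. The proof is in Appendix~\ref{app:aux}.

\begin{proposition}\label{prop:tc}
There is $t_c\in(0.34,0.39)$ with the following properties. If $t\wedge(1-t)\le t_c$, then for every $m$ and every correlation matrix,
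\[
m\var\F_m(t)\ \ge\ t(1-t)+\theta_\Gamma c_1(t)^2\ \ge\ \widetilde K(t,t).
\]
If $t_c<t<1-t_c$, then $V_\kappa(\ind{\Phi(\cdot)\le t})<\widetilde K(t,t)$ for every $\kappa>0$.
\end{proposition}

\paragraph{No least covariance.}
Let $\kappa>0$. For $h=H_2$, the only minimizer in \eqref{eq:V} is $\sigma=0$. For $h=H_3$, a small multiple of $\delta_{-1}$ does strictly better than $\sigma=0$. So no sequence of matrices is optimal for all functionals at once, in contrast with the case $\kappa=0$.

\paragraph{What remains easy.}
By \eqref{eq:V} and \eqref{eq:formula}, $V_\infty(h)<V_0(h)$ if and only if $g_h$ takes a negative value. For rational polynomials, this is decidable. Furthermore, $S_\ell\ge1$ for even $\ell$, while an antithetic pair $(Z,-Z)$ has $S_\ell=1+(-1)^\ell$. Hence
\[
\sum_{\ell\ge1}b_{2\ell}^2\le V_\infty(h)\le2\sum_{\ell\ge1}b_{2\ell}^2 .
\]
One can thus tell whether the higher order terms help, and locate the optimum within a factor two. What Theorem~\ref{th:main} rules out is locating it with arbitrary accuracy.

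\section{Application to multiple testing}\label{sec:fdp}

\subsection{Results}

Consider the two-group model of \cite[Section~4.2]{DR}. A fixed positive mean is added to $m_1=m-m_0$ deterministic coordinates of $Y$, and $\sqrt m(m_0/m-\pi_0)\to0$ with $\pi_0\in(0,1)$. Let $\F_{0,m}$ and $\F_{1,m}$ be the e.d.f.'s of the null and non-null $p$-values, and let $F_1$ be the distribution function of the latter. Let $\mathrm{FDP}_m$ be the FDP of the BH procedure at level $\alpha\in(0,1)$. Its limiting threshold $t^\star\in(0,\alpha)$ solves $\pi_0t+(1-\pi_0)F_1(t)=t/\alpha$.

\begin{corollary}
Assume that $\sqrt{m_0}(\F_{0,m}-I)$ converges to a continuous centered Gaussian process with covariance $K_{\theta,\sigma}$, for some attainable $(\theta,\sigma)$, and that $\sqrt{m_1}(\F_{1,m}-F_1)$ converges to a continuous process. Then
\[
\sqrt m(\mathrm{FDP}_m-\pi_0\alpha)\leadsto
\mathcal N\big(0,\ \pi_0(\alpha/t^\star)^2K_{\theta,\sigma}(t^\star,t^\star)\big).
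\]
Among these models, $(\theta,\sigma)=(-1,0)$ gives the smallest variance if and only if $t^\star\wedge(1-t^\star)\le t_c$. This is the case whenever $\alpha\le0.34$.
\end{corollary}

\begin{proof}
The convergence follows from the partial functional delta method of \cite[Section~4.3]{DR}, which linearizes $\mathrm{FDP}_m-\pi_0\alpha$ as $\pi_0\alpha(\F_{0,m}(t^\star)-t^\star)/t^\star$. Every attainable pair occurs: apply Proposition~\ref{prop:limits} to the null coordinates and take the others independent. Proposition~\ref{prop:tc} concludes.
\end{proof}

\subsection{Discussion}

At the usual levels, the gain from negative correlation found in \cite{DR} is therefore the best possible among these Gaussian limits. Theorem~\ref{th:main} shows that no comparable statement can cover all the linear functionals of the e.d.f.

We have not tried to evaluate $\kappa_1$, and we do not know where computability is lost between $1/4$ and $\kappa_1$. We also leave open whether Theorem~\ref{th:main} holds with a bounded number of points $t_j$, or with a bounded degree.

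\section{Proof of Theorem~\ref{th:quarter}}\label{sec:proof1}

\subsection{Dominated sequences and additional notation}\label{sec:dom}

From now on, sequences of matrices have sizes $m\to\infty$, and we pass to subsequences freely. Let $\nu_\Gamma$ be the restriction of $m^{-1}\sum_{i\ne j}\delta_{\Gamma_{i,j}}$ to $[-1,1]\setminus\{0\}$. Let $\nu^*$ be a finitely supported positive measure on the same set. A sequence is \emph{dominated} by $\nu^*$ if
\[
\limsup S_\ell(\Gamma^{(m)})\le1+\int\rho^\ell d\nu^*\qquad\text{for all }\ell\ge2 .
\]
It is \emph{tame} if $\sum_{i\in E}\sum_j\Gamma_{i,j}^2=o(m)$ whenever $|E|=o(m)$.

By Lemma~\ref{lem:tame}, if a dominated sequence exists, then a tame one exists. We may also assume that $\nu_\Gamma$ converges vaguely to some $\nu$. Since $S_2$ is bounded, we have $\int\rho^2d\nu<\infty$, and $\int\rho^\ell d\nu\le\int\rho^\ell d\nu^*$ for $\ell\ge3$. Lemma~\ref{lem:pring} then gives, for every $r\in(0,1)$ such that $\nu^*((r,1])=0$,
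\begin{equation}\label{eq:peel}
\nu=\nu^*\ \text{ outside }[-r,r],\qquad \nu(\{r\})\le\nu^*(\{r\}).
\end{equation}

We will use two elementary facts without further comment.
\begin{itemize}
\item In a tame sequence, deleting $o(m)$ indices does not change $\nu$. Hence, if $\nu$ is carried by a closed set containing $0$, we can delete $o(m)$ indices so that all off-diagonal entries are uniformly within $o(1)$ of this set.
\item For $\rho\ne0$ and $\eps_m\to0$, at most $m\nu(\{\rho\})+o(m)$ off-diagonal entries are within $\eps_m$ of $\rho$. Equality holds if $\eps_m\to0$ slowly enough.
\end{itemize}
Finally, for $\ell\ge2$ and $x,y\in[-1,1]$, we have $|x^\ell-y^\ell|\le\ell|x-y|(|x|+|y|)$. So, for matrices with entries in $[-1,1]$, the Cauchy--Schwarz inequality yields
\begin{equation}\label{eq:stab}
\|\Gamma\|_F^2=O(m),\quad\|\Gamma-\Gamma'\|_F^2=o(m)
\quad\Longrightarrow\quad S_\ell(\Gamma)-S_\ell(\Gamma')\to0\ \text{ for all }\ell\ge2.
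\end{equation}

\subsection{Proof of (i)}

The attainable set is closed and convex, and it contains $(0,0)$. By Proposition~\ref{prop:limits}, it suffices to attain, for each $\rho\ne0$, a measure $c\,\delta_\rho$ with $c\ge1/4$. If $|\rho|>1/2$, the $2\times2$ matrix with correlation $\rho$ does this.

Otherwise, let $d=\lfloor1+1/(4\rho^2)\rfloor\ge2$. Then $d\rho^2>1/4$ and $2|\rho|\sqrt{d-1}\le1$. Let $A$ be the adjacency matrices of $d$-regular graphs whose girth tends to infinity. Their spectral distributions converge to a law carried by $[-2\sqrt{d-1},2\sqrt{d-1}]$, see \cite{McK}. Hence the positive part $B$ of $I_m+\rho A$ satisfies $\|B-I_m-\rho A\|_F^2=o(m)$.

The matrix $B$ has bounded operator norm, $B_{i,i}\ge1$, and $\sum_i(B_{i,i}-1)^2=o(m)$. So the associated correlation matrix $\Gamma$ also satisfies $\|\Gamma-I_m-\rho A\|_F^2=o(m)$, and $\theta_\Gamma$ is bounded. By \eqref{eq:stab}, $\sigma_\Gamma\to d\rho^2\delta_\rho$. Formula \eqref{eq:formula} now follows from \eqref{eq:V}.

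\subsection{Proof of (ii)}

Put $d=\kappa/w^2$. We may assume $d>1$. There is a tame sequence dominated by $\nu^*=d\,\delta_{-w}$, and \eqref{eq:peel} with $r\to0$ gives $\nu=\nu^*$. After deleting $o(m)$ indices, we thus have $\Gamma=I_m-wA+o(1)$ entrywise, where $A$ is the adjacency matrix of a graph of average degree $d+o(1)$.

There are finitely many graphs of a given size. So, for each $k$ and for $m$ large, every subgraph with at most $k$ vertices has spectral radius at most $1/w$. Applied to stars, this bounds the degrees. It therefore applies to balls of any fixed radius $L$.

By \cite[Lemma~6]{Jiang}, a graph of average degree $d\ge1$ contains a ball of radius $L$ with spectral radius at least $2\sqrt{d-1}\cos(\pi/(L+2))$. Letting $m\to\infty$ and then $L\to\infty$, we get $2w\sqrt{d-1}\le1$, that is, $\kappa\le1/4+w^2$.

Finally, let $\kappa>1/4$ and choose $w\in(0,1)$ with $w^2<\kappa-1/4$. Take $b_3^2=2w$, $b_4=1$, and all other $b_\ell$ equal to zero. Then $g_h(\rho)=\rho^2+2w\rho$ has a negative minimum, reached only at $-w$. The infimum in \eqref{eq:V} is attained by compactness. So \eqref{eq:formula} would make $(-1,\kappa\delta_{-w})$ attainable, which is impossible.\qed

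\section{Proof of Theorem~\ref{th:main}}\label{sec:proof2}

\subsection{A related result and additional notation}

We use the following consequence of \cite[Main Theorem~II]{BCLV} and \cite[Theorem~1.1]{BCV}. It is obtained by imposing simultaneously all the challenges that have positive probability in their subgroup test.

\begin{theorem}[Bowen, Chapman, Lubotzky and Vidick]\label{th:BCLV}
From a Turing machine $\mathcal M$, one can compute a finite set $S$, an integer $L\ge1$, and a family $\mathcal D$ of subsets of the ball $W$ of radius $L$ in the free group $F(S)$, with the following properties. In an action of $F(S)$, call a point $x$ accepted if $\{g\in W:gx=x\}\in\mathcal D$.
\begin{itemize}
\item If $\mathcal M$ halts, there is an action on a nonempty finite set in which all points are accepted.
\item Otherwise, the proportion of accepted points is bounded away from $1$, uniformly over all finite actions.
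\end{itemize}
\end{theorem}

Fix an odd multiple $n$ of $3$, large enough for the estimates of Section~\ref{sec:types}. This is an absolute constant, and we will take $\kappa_1=3n$. Put $\eta=\pi/n$. We identify $\R^2$ with $\mathbb C$, and complex numbers with the corresponding real $2\times2$ matrices. Let $e_k=e^{2ik\eta}$, $k\in\mathbb Z/n\mathbb Z$, be the vertices of the regular $n$-gon, and let $D_n$ be its symmetry group. Note that $-1\notin D_n$ and $e^{2i\pi/3}\in D_n$.

A \emph{gain graph} (the term is borrowed from \cite{Zas}) is a symmetric matrix $G=(G_{v,v'})$ of real $2\times2$ blocks, of the following form. The diagonal blocks are equal to the identity. Every other block is either $0$, or $-wR$ with $w>0$ and $R\in D_n$. In the latter case, $\{v,v'\}$ is an \emph{edge of weight $w$}. The \emph{degree vector} $\beta=(\beta_w)$ records the average number of edges of each weight at a vertex.

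The graph is \emph{positive} if $G$ is positive semidefinite. Equivalently, $G_{v,v'}=U_v^TU_{v'}$ for some isometries $U_v$ from $\R^2$ into a Euclidean space. \emph{Switching} replaces $G_{v,v'}$ by $R_v^TG_{v,v'}R_{v'}$, with $R_v\in D_n$. It preserves the weights and positivity.

Consider a sequence of gain graphs with $N\to\infty$ vertices and weights in a fixed finite set. It is \emph{admissible} if two conditions hold. First, for each $k$, all its induced subgraphs on $k$ vertices are positive when $N$ is large. Second, any $o(N)$ vertices meet only $o(N)$ edges.

The reduction has three stages. Moment inequalities first force a gain graph. Edge densities then force a gain graph whose vertices have types. Finally, the types force a group action.

\subsection{From correlation matrices to gain graphs}

For a finite set $\Omega\subset(0,\cos2\eta)$ and $\beta\in[0,\infty)^\Omega$, define
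\[
\nu_\beta=\sum_{k=1}^{n-1}\delta_{\cos2k\eta}+\sum_{w\in\Omega}\beta_w\sum_{k=0}^{n-1}\delta_{-w\cos2k\eta}.
\]

\begin{proposition}\label{prop:poly}
(a) A positive gain graph $G$ with degree vector $\beta$ yields a correlation matrix $\Gamma$ with $\nu_\Gamma=\nu_\beta$ and operator norm $\|\Gamma\|=n\|G\|/2$.

(b) If some sequence of correlation matrices is dominated by $\nu_\beta$, then there is an admissible sequence with weights in $\Omega$ whose degree vectors tend to $\beta$.
\end{proposition}

\begin{proof}
For (a), take the Gram matrix of the vectors $U_ve_k$ and use $\sum_ke_ke_k^T=(n/2)I_2$. For (b), take a tame dominated sequence, and view each matrix as the Gram matrix of unit vectors.

\emph{Step 1: the vectors form regular polygons.}
The largest atom of $\nu_\beta$ is $r=\cos2\eta$, and outside $[-r,r]$ this measure equals $2\delta_{-\cos\eta}$. By \eqref{eq:peel}, after deletions, all off-diagonal entries are at most $\cos2\eta+o(1)$. Moreover, the entries $-\cos\eta+o(1)$ define a graph of average degree $2+o(1)$.

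If $u'$ and $u''$ are two neighbors of $u$ in this graph, then
\begin{equation}\label{eq:rec}
\|u'+u''+2\cos\eta\;u\|^2=2(\langle u',u''\rangle-\cos2\eta)+o(1)\le o(1).
\end{equation}
A third neighbor would be within $o(1)$ of $u'$, which is excluded. So the degrees are at most $2$, and all but $o(m)$ of them equal $2$.

By \eqref{eq:rec}, a non-backtracking walk of bounded length is, up to $o(1)$, an orbit of a planar rotation of angle $\pi-\eta$. This rotation has order $n$. The walk therefore returns to its initial index after exactly $n$ steps. After deleting $o(m)$ indices, the vectors are thus $U_ve_k+o(1)$, with $1\le v\le N=m/n$ and $k\in\mathbb Z/n\mathbb Z$, for some isometries $U_v$.

\emph{Step 2: one pair of polygons.}
Let $w>0$ and $r=w\cos\eta$. Let $M$ be a $2\times2$ matrix such that all the numbers $B_{k,l}=\langle e_k,Me_l\rangle$ are at most $r$, and suppose that $B_{k,l}=-w$ for some $(k,l)$.

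With $l^\pm=l\pm(n-1)/2$, we have $e_{l^+}+e_{l^-}=-2\cos\eta\;e_l$. Hence $B_{k,l^+}+B_{k,l^-}=2r$, and both terms equal $r$. It follows that $M^Te_k=-we_l$. In the same way, $B_{k^\pm,l}=r$ and $Me_l=-we_k$. So one entry $-w$ forces four entries $r$.

If there is a second entry $-w$, at $(k',l')$, then $l'\ne l$. The vectors $e_l$ and $e_{l'}$ are independent because $n$ is odd, so $M^TM=w^2I_2$. The orthogonal map $-M/w$ sends a vertex to a vertex, so it belongs to $D_n$. In that case, $B$ has exactly $n$ entries $-w$ and $2n$ entries $r$.

By compactness, these implications remain valid with uniform errors $o(1)$ in their assumptions and conclusions.

\emph{Step 3: descent through the weights.}
We treat the weights $w\in\Omega$ in decreasing order. Suppose that, for each $w'>w$, we have declared edges of weight $w'$, with average degree $\beta_{w'}+o(1)$, on which $U_v^TU_{v'}\in-w'D_n+o(1)$.

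Subtract from $\nu$ and from $\nu_\beta$ the common contribution of these edges and of the polygons themselves. What remains of $\nu$ is the limiting measure of the entries in the undeclared blocks. The two remainders still satisfy the moment inequalities. The remainder of $\nu_\beta$ has mass $\beta_w$ at $-w$, mass $2\beta_w$ at $r=w\cos\eta$, and no mass above $r$. So \eqref{eq:peel} applies to them. After deleting $o(m)$ polygons, all entries of the undeclared blocks are at most $r+o(1)$.

Let $N_1$ (resp.\ $N_2$) count the ordered undeclared pairs $(v,v')$ whose block has exactly one entry (resp.\ at least two entries) $-w+o(1)$. By Step~2 and \eqref{eq:peel},
\[
N_1+nN_2\ge m\beta_w-o(m),\qquad 4N_1+2nN_2\le2m\beta_w+o(m).
\]
Hence $N_1=o(m)$ and $N_2/N\to\beta_w$. We declare the pairs counted by $N_2$ to be the edges of weight $w$. This completes the induction step.

At the end, the remainder of $\nu_\beta$ is zero. By the inequality between fourth moments, so is the remainder of $\nu$. After a last deletion, $(U_v^TU_{v'})$ is entrywise within $o(1)$ of a gain graph. There are finitely many gain graphs on $k$ vertices with weights in $\Omega$, so the subgraphs of that size are eventually positive. The second condition of admissibility follows from tameness.
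\end{proof}

\subsection{Giving types to the vertices}\label{sec:types}

Let $\mathcal A$ be a finite set of types. Let $(c_{\alpha,\alpha'})$ be a symmetric matrix with entries in $[0,1]$ and zero diagonal. A \emph{typed graph} is a gain graph whose vertices have types, and in which every edge between types $\alpha$ and $\alpha'$ has weight $c_{\alpha,\alpha'}$. In particular, there is no such edge if $c_{\alpha,\alpha'}=0$.

The \emph{profile} $(q,p)$ of a typed graph consists of the number $q_\alpha$ of vertices of each type and the number $p_{\alpha,\alpha'}$ of edges between each pair of types, both divided by the total number of vertices.

\begin{proposition}\label{prop:types}
There are a finite set $\Omega\subset(0,\cos2\eta)$ and an affine map $(q,p)\mapsto\beta(q,p)$ such that the following holds.

(a) A positive typed graph $G$ with profile $(q,p)$ yields a positive gain graph with degree vector $\beta(q,p)$ and operator norm at most $3\|G\|$.

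(b) An admissible sequence with weights in $\Omega$ whose degree vectors tend to $\beta(q,p)$ yields an admissible sequence of typed graphs whose profiles tend to $(q,p)$.
\end{proposition}

\begin{proof}
A typed vertex will be a triangle with a singular Gram matrix. The linear relation between its three vertices will reveal its type to all its neighbors.

\emph{Step 1: constants.}
Define algebraic numbers $a,s\in(0,1)$ and $\zeta\in\mathbb C$ by
\[
a^2=\frac{\sin(\pi/3)}{\sin(\pi/3+2\eta)},\qquad
s^2=1-\frac{\sin^2\eta}{\sin^2(\pi/3+\eta)},\qquad\zeta=ae^{i\eta}.
\]
They satisfy $s\sin(\pi/3+\eta)=a\sin(\pi/3+2\eta)$ and $sa\sin(\pi/3+\eta)=\sin(\pi/3)$. These identities say that
\[
x_1=s-\zeta\qquad\text{and}\qquad x_2=s\bar\zeta-1
\]
have arguments $-\pi/3-\eta$ and $-2\pi/3$. Both arguments are multiples of $2\eta$, because $n/3$ is odd. Thus $x_j/|x_j|\in D_n$.

Put $u=\eta/\sqrt3$ and
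\[
\Delta(w_1,w_2,w_3)=1-w_1^2-w_2^2-w_3^2+2w_1w_2w_3\cos\eta .
\]
As $n\to\infty$, we have
\[
a^{-2}=1+2u-6u^2-4u^3+O(u^4),\qquad a\cos\eta=1-u+3u^2-8u^3+O(u^4),
\]
and therefore $\Delta(a,a,a)=-20u^3+O(u^4)$. Call a weight \emph{strong} if it lies in $[a-6u^2,a]$. For strong arguments, $\partial_j\Delta=-2u+O(u^2)<0$ and $\Delta=O(u^3)$. In particular, $\Delta(a,y_0,y_0)=0$ for some $y_0=a-5u^2+O(u^3)$, and $\Delta(a,a,y_0)<0$.

The equation $\Delta(a,y,z)=0$ defines an ellipse $\mathcal E$ centered at the origin. Fix a short arc of $\mathcal E$ near $(y_0,y_0)$, on which $y$ and $z$ are strong, $y<y_0<z<a$, and $\Delta(a,a,y)<0$. Along this arc, $t=z-sy$ is positive, strictly monotone and $O(u^2)$.

Let $\mathbb K$ be the field generated by the real algebraic numbers and the $c_{\alpha,\alpha'}$. Choose points $(y_\alpha,z_\alpha)$ of the arc such that the numbers $t_\alpha=z_\alpha-sy_\alpha$, $\alpha\in\mathcal A$, are algebraically independent over $\mathbb K$. Put
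\[
G_\alpha=\begin{pmatrix}1&\zeta&-y_\alpha\\\bar\zeta&1&-z_\alpha\\-y_\alpha&-z_\alpha&1\end{pmatrix},
\qquad
x^\alpha=G_\alpha\begin{pmatrix}s\\-1\\0\end{pmatrix}=\begin{pmatrix}x_1\\x_2\\t_\alpha\end{pmatrix},
\qquad\Lambda=sx_1-x_2=|x_1|^2+1-a^2.
\]
Since $-e^{i\eta}\in D_n$, the matrix $G_\alpha$ is a gain graph. It is positive and has complex rank two. If $U_1,U_2,U_3$ realize it, then $P=(sU_1-U_2)/\sqrt\Lambda$ is an isometry, and $U_j^TP=x_j^\alpha/\sqrt\Lambda$. We call $P$ the \emph{port} of the triangle.

The set $\Omega$ consists of the strong weights $a,y_\alpha,z_\alpha$ and of the \emph{weak} weights
\begin{equation}\label{eq:weak}
c_{\alpha,\alpha'}|x_i^\alpha||x_j^{\alpha'}|/\Lambda,\qquad c_{\alpha,\alpha'}>0,\quad1\le i,j\le3 .
\end{equation}
The weak weights are $O(u)$, with an absolute constant. We set $\beta_a=2/3$ and $\beta_{y_\alpha}=\beta_{z_\alpha}=2q_\alpha/3$. Each unordered pair $\{\alpha,\alpha'\}$ and each $(i,j)$ contributes $2p_{\alpha,\alpha'}/3$ to the coordinate of $\beta$ indexed by \eqref{eq:weak}.

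\emph{Step 2: proof of (a).}
Let the isometries $P_v$ realize $G$. For a vertex $v$ of type $\alpha$, realize $G_\alpha$ with port $P_v$, inside the orthogonal sum of the range of $P_v$ and a new plane used only by $v$. Between the triangles of $v$ and $v'$, the $(i,j)$ block is $x_i^\alpha G_{v,v'}(x_j^{\alpha'})^T/\Lambda$. This is either zero or an edge of weight \eqref{eq:weak}. For each triangle, $\sum_jU_jU_j^T$ is at most three times the projection on its span. This gives the bound on the norm.

\emph{Step 3: in (b), the strong edges form the triangles $G_\alpha$.}
If $\{v,v'\}$ and $\{v',v''\}$ are strong edges, positivity gives $\|G_{v,v''}\|\ge1-O(u)$. Hence $\{v,v''\}$ is strong too, and the strong edges form disjoint cliques.

Consider a strong triangle, with weights $w_1,w_2,w_3$. Switch it so that $G_{1,3}$ and $G_{2,3}$ are negative real numbers, and write $G_{1,2}=-w_3R$. If $R$ were a reflection, with fixed unit vector $e$, the quadratic form would be negative at $(e,e,e)$. So $-R=e^{ik\eta}$ with $k$ odd and $|k|\le n$. The complex determinant is
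\[
\Delta(w_1,w_2,w_3)-2w_1w_2w_3(\cos\eta-\cos k\eta).
\]
It is nonnegative and $\Delta=O(u^3)$, so $k=\pm1$.

Suppose that there is a strong clique of size four. Switch it so that the three blocks at the fourth vertex are negative real numbers. The Schur complement of that vertex has diagonal entries $2u+O(u^2)$ and off-diagonal entries
\[
u\pm i\eta+O(u^2)=2ue^{\pm i\pi/3}+O(u^2).
\]
Its determinant is $(2u)^3\big(-2+2\cos(\pm\frac\pi3\pm\frac\pi3\pm\frac\pi3)+O(u)\big)$, which is negative. So the cliques have at most three vertices.

The average strong degree tends to $2$. Hence all but $o(N)$ vertices lie in strong triangles. A triangle has at most one edge of weight $a$, since $\Delta(a,a,w)<0$ for every strong $w\in\Omega$. As $\beta_a=2/3$, all but $o(N)$ triangles have exactly one.

Let $w\mapsto w^\dagger$ exchange $y_\alpha$ and $z_\alpha$. In a triangle with weights $a,w,w'$, the monotonicity of $\Delta$ gives $w'\le w^\dagger$ and $w\le w'^\dagger$. Hence
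\[
(w-w^\dagger)+(w'-w'^\dagger)\le0,
\]
with equality only if $w'=w^\dagger$. The left-hand side takes finitely many values. Its sum over the triangles is $o(N)$, because $\beta_{y_\alpha}=\beta_{z_\alpha}$. So equality holds in all but $o(N)$ triangles.

Switching by complex conjugation turns $k=-1$ into $k=1$. After deletions and switching, the vertices are therefore partitioned into copies of the $G_\alpha$, in proportions $q_\alpha+o(1)$, and all other edges are weak.

\emph{Step 4: a triangle is seen only through its port.}
Consider a copy of $G_\alpha$ and an outside vertex $v$. Put $B_j=G_{j,v}$ and $A=\left(\begin{smallmatrix}1&\zeta\\\bar\zeta&1\end{smallmatrix}\right)$. The subgraph on these four vertices is positive, and $G_\alpha$ is singular. Hence
\begin{equation}\label{eq:lin}
B_3+y_\alpha L_1+z_\alpha L_2=0,\qquad\text{where }\binom{L_1}{L_2}=A^{-1}\binom{B_1}{B_2}.
\end{equation}
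Let $\mathbb K_\alpha=\mathbb K(t_{\alpha'}:\alpha'\ne\alpha)$. By \eqref{eq:weak}, we can write $B_j=B_j^0+t_\alpha B_j^1$, and accordingly $L_j=L_j^0+t_\alpha L_j^1$, with real $2\times2$ matrices whose entries lie in $\mathbb K_\alpha$.

Each entry of \eqref{eq:lin} is then a polynomial equation over $\mathbb K_\alpha$. It is satisfied by a point of the irreducible conic $\mathcal E$ which is not algebraic over $\mathbb K_\alpha$. It therefore holds on all of $\mathcal E$. Separating the even and odd parts under $(y,z)\mapsto(-y,-z)$, we obtain on $\mathcal E$
\[
B_3^0+(z-sy)(yL_1^1+zL_2^1)=0,\qquad(z-sy)B_3^1+yL_1^0+zL_2^0=0 .
\]
Evaluating the first identity at a point where $z=sy$ gives $B_3^0=0$, and then $L_1^1=L_2^1=0$. The second identity gives $L_1^0=sB_3^1$ and $L_2^0=-B_3^1$. Thus $B_j=x_j^\alpha B_3^1$ for $j=1,2,3$.

Now take two triangles, of types $\alpha$ and $\alpha'$, and apply this to both. The nine blocks between them have the form
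\[
B_{i,j}=x_i^\alpha M(x_j^{\alpha'})^T/\Lambda
\]
for a single $2\times2$ matrix $M$. Since $sx_1-x_2=\Lambda$, this matrix is the product $P^TP'$ of the two ports.

Suppose that $M\ne0$. The weight of $B_{3,3}$ is $t_\alpha t_{\alpha'}/|x_1|^2$ times that of $B_{1,1}$. On the other hand, every weak weight is an element of $\mathbb K$ times a squarefree monomial of degree at most two in the $t$'s. By algebraic independence, $\alpha\ne\alpha'$, $c_{\alpha,\alpha'}>0$, and $B_{3,3}$ has weight $c_{\alpha,\alpha'}t_\alpha t_{\alpha'}/\Lambda$. Hence $M\in-c_{\alpha,\alpha'}D_n$.

The triangles, with the blocks $M$, thus form a typed graph, and the resulting sequence is admissible. Its edges between types $\alpha$ and $\alpha'$ correspond one-to-one to the original edges of weight $c_{\alpha,\alpha'}t_\alpha t_{\alpha'}/\Lambda$. So its profile tends to $(q,p)$.
\end{proof}

\subsection{Encoding a subgroup test}

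Let $S,L,W,\mathcal D$ be given by Theorem~\ref{th:BCLV}. Let $C$ be a set of \emph{colors}, with as many elements as the ball of radius $4L$ in $F(S)$.

Two maps $\tau,\tau':W\to C$ are \emph{consistent} if $\tau(g)=\tau'(g')$ implies $\tau(fg)=\tau'(fg')$, whenever $f\in S^{\pm1}$ and $fg,fg'\in W$. Let $\mathcal T$ be the set of maps $\tau$ that are consistent with themselves and satisfy $\{g:\tau(g)=\tau(1)\}\in\mathcal D$. Two elements of $\mathcal T$ are \emph{compatible} if they are consistent, $\tau(1)\ne\tau'(1)$, and $\tau(W)\cap\tau'(W)\ne\emptyset$.

There are four kinds of types: the \emph{charts} $\tau\in\mathcal T$, the colors $k\in C$, a \emph{link} $\{\tau,\tau'\}$ for each compatible pair, and a \emph{filler} $*_\tau$ for each $\tau$.

Choose algebraically independent numbers $\xi_k>0$, one for each color, and $\lambda_{\tau,\tau'}\in(1/2,2)$, one for each link. Set $\lambda_{\tau',\tau}=1/\lambda_{\tau,\tau'}$ and
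\[
Q_{\tau,\tau'}=\sum_{k\in\tau(W)\cap\tau'(W)}\xi_k^2 .
\]
Up to symmetry, the nonzero weights $c_{\tau,\alpha}$ are the following. Each comes with a multiplicity $\mu_{\tau,\alpha}$.
\[
\begin{array}{c|ccc}
\alpha&k\in\tau(W)&\{\tau,\tau'\}&*_\tau\\\hline
c_{\tau,\alpha}&\xi_k&\lambda_{\tau,\tau'}\sqrt{Q_{\tau,\tau'}}&\text{defined by \eqref{eq:one}}\\
\mu_{\tau,\alpha}&1&2&1
\end{array}
\]
We require $10|C||\mathcal T|\xi_k^2<1$, so that there is $c_{\tau,*_\tau}\in(0,1)$ with
\begin{equation}\label{eq:one}
\sum_\alpha\mu_{\tau,\alpha}c_{\tau,\alpha}^2=1 .
\end{equation}
For a fixed $\tau$, the numbers $1$, $\xi_k^2$ and $\lambda_{\tau,\tau'}^2Q_{\tau,\tau'}$ are linearly independent over the algebraic numbers. Hence
\begin{equation}\label{eq:indep}
\text{for a fixed $\tau$, the nonzero $c_{\tau,\alpha}^2$ are linearly independent over the algebraic numbers.}
\end{equation}

Let $\mathcal P$ be the rational polytope of probability vectors $q$ on the types such that
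\[
q_k=\sum_{\tau:\tau(1)=k}q_\tau\quad(k\in C),\qquad\sum_\tau q_\tau\ge\frac1{|C|+2|\mathcal T|+2}.
\]
For $q\in\mathcal P$, define $p(q)$ by $p_{\tau,\alpha}=\mu_{\tau,\alpha}q_\tau$ on the pairs above, and by zero on the other pairs.

\begin{proposition}\label{prop:test}
(a) If $\mathcal M$ halts, there is a positive typed graph, with operator norm at most $2$, whose profile is $(q,p(q))$ for some $q\in\mathcal P$.

(b) If the profiles of an admissible sequence of typed graphs tend to $(q,p(q))$ for some $q\in\mathcal P$, then $\mathcal M$ halts.
\end{proposition}

\begin{proof}
(a) Take an action on a finite set $X$ in which all points are accepted. Color $X$ greedily, so that distinct points at distance at most $4L$ have different colors. Let $\tau_x(g)$ be the color of $gx$. Then $\tau_x\in\mathcal T$.

If $x\ne x'$ and $Wx$ meets $Wx'$, the coloring is injective on $Wx\cup Wx'$. So $\tau_x$ and $\tau_{x'}$ are compatible, and their common colors are exactly the colors of $Wx\cap Wx'$. Given $x$, such a point $x'$ is determined by $\tau_{x'}$.

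Take the points of $X$ as vertices, typed by their colors. For each $x$, add a vertex $v_x$ of type $\tau_x$. Join it to the points of $Wx$, to a filler of its own, and to two vertices of type $\{\tau_x,\tau'\}$ for each $\tau'$ compatible with $\tau_x$.

If there is $x'$ such that $\tau_{x'}=\tau'$ and $Wx'$ meets $Wx$, these two link vertices are shared by $v_x$ and $v_{x'}$. We then take $R=1$ on the two edges from one of these charts, and $R=e^{2i\pi/3}$ and $R=e^{-2i\pi/3}$ on the two edges from the other. Otherwise, the link vertices are used only by $v_x$. All remaining edges have $R=1$.

Give mutually orthogonal planes $P_b$ to the vertices $b$ that are not charts, and put $P_{v_x}=\sum_bP_bG_{b,v_x}$. By \eqref{eq:one}, this is an isometry. If $x\ne x'$ and $Wx$ meets $Wx'$, then
\[
P_{v_x}^TP_{v_{x'}}=Q_{\tau_x,\tau_{x'}}\big(1+e^{2i\pi/3}+e^{-2i\pi/3}\big)=0 .
\]
Other pairs of charts have no common neighbor. The graph is thus the Gram matrix of the union of two orthonormal systems. It is positive and has norm at most $2$. A chart has at most $|C|+2|\mathcal T|+1$ neighbors, so the profile is as required.

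(b) \emph{Almost all charts have the intended neighbors.}
The neighbors of a chart vertex $v$ are pairwise non-adjacent. For large $N$, positivity of small subgraphs first bounds their number, and then gives $\sum_{b\sim v}\|G_{v,b}\|^2\le1$. This sum takes finitely many values. By \eqref{eq:one}, its average over the charts tends to $1$. So it equals $1$ for all but $o(N)$ charts, which we call \emph{full}.

By \eqref{eq:one} and \eqref{eq:indep}, a full chart of type $\tau$ has exactly $\mu_{\tau,\alpha}$ neighbors of type $\alpha$.

\emph{Overlapping charts agree.}
Take two distinct full charts $v,v'$, of types $\tau,\tau'$. Realize by isometries the subgraph formed by them and their neighbors. The plane of $v$ lies in the span of its neighbors. Hence
\begin{equation}\label{eq:overlap}
0=G_{v,v'}=\sum_{b\sim v,\ b\sim v'}c_{\tau,\alpha(b)}\,c_{\tau',\alpha(b)}\,R_b,
\end{equation}
where $\alpha(b)$ is the type of $b$ and $R_b\in D_n$.

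If $\tau=\tau'$, then by \eqref{eq:indep} the $R_b$ of each type sum to zero. There are at most two of them, and $-1\notin D_n$. So $v$ and $v'$ have no common neighbor.

If $\tau\ne\tau'$, then \eqref{eq:overlap} reads
\[
\sum_{k\text{ shared}}\xi_k^2R_k+\Pi\sum_{k\in\tau(W)\cap\tau'(W)}\xi_k^2=0 .
\]
Here the first sum runs over the colors of the common neighbors, and $\Pi$ is the sum of the $R_b$ over the common link vertices. Suppose that the first sum is not empty. The $\xi_k^2$ are linearly independent over the algebraic numbers, so $\Pi\ne0$, and every $k\in\tau(W)\cap\tau'(W)$ is shared. We have proved the following.
\begin{itemize}
\item[$(*)$] If two distinct full charts share a colored vertex, then their types are compatible, and they share their neighbors of all common colors.
\end{itemize}

\emph{Construction of an action.}
Let $X$ be the set of colored vertices. By the definition of $\mathcal P$, $|X|$ is of order $N$, and it equals the number of full charts up to $o(N)$.

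A full chart of type $\tau$ defines a map $\chi:W\to X$, where $\chi(g)$ is its neighbor of color $\tau(g)$. Call $\chi(1)$ its center. By $(*)$, distinct full charts have distinct centers, and each point of $X$ is adjacent to at most $|\mathcal T|$ full charts. So all but $o(N)$ points $x\in X$ are centers. We denote the corresponding map and type by $\chi_x$ and $\tau_x$.

For a center $x$ and $f\in S^{\pm1}$, put $\psi_f(x)=\chi_x(f)$. Suppose that $x$ and $y=\chi_x(g)$ are centers, and that $fg\in W$. The types $\tau_x$ and $\tau_y$ are consistent, either by $(*)$ or because $x=y$. Since $\tau_x(g)=\tau_y(1)$, we get $\tau_x(fg)=\tau_y(f)$. Using $(*)$ again,
\begin{equation}\label{eq:action}
\chi_x(fg)=\psi_f(\chi_x(g)).
\end{equation}
In particular, $\psi_{f^{-1}}(\psi_f(x))=x$ for all but $o(N)$ points. Hence there are permutations of $X$, indexed by $f\in S$, which agree with $\psi_f$ outside $o(N)$ points, and whose inverses agree with $\psi_{f^{-1}}$ outside $o(N)$ points. They define an action of $F(S)$.

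By \eqref{eq:action} and induction on the length of $g$, all but $o(N)$ points satisfy $gx=\chi_x(g)$ for every $g\in W$. For these points,
\[
\{g\in W:gx=x\}=\{g:\tau_x(g)=\tau_x(1)\}\in\mathcal D .
\]
The proportion of accepted points tends to $1$. By Theorem~\ref{th:BCLV}, $\mathcal M$ halts.
\end{proof}

\subsection{End of the proof}

If $\mathcal P$ is empty, which is decidable, then $\mathcal M$ does not halt by Proposition~\ref{prop:test}(a). So assume that $\mathcal P\ne\emptyset$.

Take all the parameters $\xi_k$, $\lambda_{\tau,\tau'}$ and $t_\alpha$ to be nonzero rational multiples of numbers $e^{\sqrt j}$, with distinct primes $j$. They are algebraically independent by the Lindemann--Weierstrass theorem, and they can be placed effectively in the required intervals. All the weights are then computable from $\mathcal M$.

For $q\in\mathcal P$, let $\nu_q=\nu_{\beta(q,p(q))}$, and put
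\[
s_\ell(q)=1+\int\rho^\ell d\nu_q,\qquad T_{\mathcal M}(h)=\max_{q\in\mathcal P}\sum_{\ell\ge2}b_\ell^2s_\ell(q).
\]
The functions $s_\ell$ are affine in $q$, and $|s_\ell|\le s_2$. So $T_{\mathcal M}$ is continuous on $L^2$. If $h$ is a rational step function or a rational polynomial, then $T_{\mathcal M}(h)$ can be computed from $(\mathcal M,h)$ to any accuracy, the tail of the series being controlled by Parseval's identity.

\paragraph{Case 1: $\mathcal M$ halts.}
Parts (a) of Propositions~\ref{prop:test}, \ref{prop:types} and~\ref{prop:poly} give a correlation matrix with $\nu_\Gamma=\nu_q$ for some $q\in\mathcal P$. It satisfies $\kappa_\Gamma\le\|\Gamma\|\le3n=\kappa_1$. Moreover $S_1(\Gamma)=0$, because each polygon sums to zero. Thus, for $\kappa\ge\kappa_1$,
\begin{equation}\label{eq:yes}
V_\kappa(h)\le T_{\mathcal M}(h)\qquad\text{for every }h .
\end{equation}

\paragraph{Case 2: $\mathcal M$ does not halt.}
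By parts (b) of the same propositions, no sequence is dominated by any $\nu_q$ with $q\in\mathcal P$.

For $d\ge2$, let $\mathcal S_d$ be the closure of
\[
\{(S_\ell(\Gamma))_{2\le\ell\le d}:\ \Gamma\text{ correlation matrix}\}+[0,\infty)^{d-1}.
\]
It is convex. Suppose that, for every $d$, it meets the compact convex set $\{(s_\ell(q))_{2\le\ell\le d}:q\in\mathcal P\}$. Then there are $\Gamma_d$ and $q^{(d)}\in\mathcal P$ with $S_\ell(\Gamma_d)\le s_\ell(q^{(d)})+1/d$ for $2\le\ell\le d$. Along a subsequence, $q^{(d)}\to q$. Repeating blocks so that the sizes tend to infinity, we obtain a sequence dominated by $\nu_q$, a contradiction.

So the two sets are disjoint for some $d$, and a hyperplane separates them strictly:
\[
\inf_\Gamma\sum_{\ell=2}^da_\ell S_\ell(\Gamma)>\max_{q\in\mathcal P}\sum_{\ell=2}^da_\ell s_\ell(q).
\]
The $a_\ell$ are nonnegative, because $\mathcal S_d$ is stable under increasing the coordinates.

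Let $h_0=\sum_{\ell=2}^d\sqrt{a_\ell+\eps}\,H_\ell/\sqrt{\ell!}$, with $\eps>0$ small. Every $h$ close enough to $h_0$ in $L^2$ has $b_\ell^2\ge a_\ell$ for $2\le\ell\le d$. All the $S_\ell$ are nonnegative and $T_{\mathcal M}$ is continuous. Therefore
\begin{equation}\label{eq:no}
V_\kappa(h)\ge V_\infty(h)>T_{\mathcal M}(h)\qquad\text{on a nonempty open subset of }L^2 .
\end{equation}
This open set contains rational step functions and rational polynomials.

\paragraph{Conclusion.}
Suppose that, for one of the two classes of functions, the pairs $(h,v)$ with $V_\kappa(h)>v$ can be enumerated. Given $\mathcal M$, search among them for a pair such that $v>T_{\mathcal M}(h)$. By \eqref{eq:yes} and \eqref{eq:no}, the search terminates if and only if $\mathcal M$ does not halt. This is impossible, since the set of non-halting machines is not recursively enumerable. An algorithm approximating $V_\kappa$ would provide such an enumeration, so none exists.\qed

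\appendix

\section{Technical results for proving the main theorems}

The first lemma is a spectral form of the classical subsequence splitting argument of Kadec and Pe{\l}czy\'nski.

\begin{lemma}\label{lem:tame}
If some sequence is dominated by $\nu^*$, then some tame sequence is dominated by $\nu^*$.
\end{lemma}

\begin{proof}
Let $E_m(k)=m^{-1}\sum_{\lambda\le k}\lambda^2$, where the sum runs over the eigenvalues of $\Gamma$. It is bounded by $S_2(\Gamma)=O(1)$. Along a subsequence, $E_m(k)\to E(k)$ for every integer $k$. Choose $k_m\to\infty$ so slowly that $E_m(k_m)\to E(\infty)=\sup_kE(k)$. Let $\Gamma'$ be obtained from $\Gamma$ by setting to zero the eigenvalues above $k_m$.

Both $\Gamma'$ and $\Gamma-\Gamma'$ are positive semidefinite. The Schur product theorem then gives $S_\ell(\Gamma')\le S_\ell(\Gamma)$. Also, $\tr(\Gamma-\Gamma')\le mS_2(\Gamma)/k_m=o(m)$. Raising the diagonal of $\Gamma'$ to $1$ thus produces correlation matrices that are still dominated by $\nu^*$.

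For a set $J$ of $o(m)$ indices and any fixed $k$,
\[
\frac1m\sum_{i\in J}(\Gamma'^2)_{i,i}\le\frac{k^2|J|}m+E_m(k_m)-E_m(k)\longrightarrow E(\infty)-E(k).
\]
Letting $k\to\infty$ proves tameness.
\end{proof}

\begin{lemma}\label{lem:pring}
Let $\nu$ and $\nu^*$ be positive measures on $[-1,1]\setminus\{0\}$ that integrate $\rho^2$. Assume that $\int\rho^\ell d\nu\le\int\rho^\ell d\nu^*$ for all $\ell\ge3$. Then \eqref{eq:peel} holds for every $r\in(0,1)$ such that $\nu^*((r,1])=0$.
\end{lemma}

\begin{proof}
Let $\nu_+$ be the restriction of $\nu$ to $(r,1]$. The signed measure $\mu=\nu^*-\nu+\nu_+$ is carried by $[-1,r]$. Its moments satisfy $\mu_\ell\ge\int\rho^\ell d\nu_+\ge0$ for $\ell\ge3$. The series
\[
\sum_{\ell\ge3}\mu_\ell z^{\ell-3}=\int\frac{\rho^3}{1-z\rho}\,d\mu(\rho)
\]
has nonnegative coefficients and extends analytically along $[0,1/r)$. By Pringsheim's theorem, its radius of convergence is at least $1/r$.

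This first implies that $\nu_+=0$. It also implies that the Cauchy transform of $\rho^3d\mu$ is analytic on $\{|z|>r\}$. By Stieltjes inversion, $\mu=\nu^*-\nu$ is carried by $[-r,r]$. Finally, by dominated convergence,
\[
0\le r^{-\ell}\mu_\ell+r^{-\ell-1}\mu_{\ell+1}\longrightarrow2\mu(\{r\}).\qedhere
\]
\end{proof}

\section{Proofs of the auxiliary results}\label{app:aux}

\paragraph{Proof of Proposition~\ref{prop:limits}.}
If $m\var\F_m(1/4)$ is bounded, then $S_1$ and $S_2$ are bounded, by \eqref{eq:mehler}. So $(\theta_\Gamma,\sigma_\Gamma)$ has a convergent subsequence. The first claim follows from \eqref{eq:var} by polarization.

For the converse, first fix $\Gamma$ and repeat it along the diagonal, completing with boundedly many independent coordinates. Then $\sqrt m(\F_m-I)$ is, up to $o(1)$, a finite linear combination of classical empirical processes. It is tight by Donsker's theorem. By the central limit theorem for the blocks, it converges to a continuous Gaussian process with covariance $K_{\theta_\Gamma,\sigma_\Gamma}$.

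The increments of this limit have variance at most $(S_1(\Gamma)+S_2(\Gamma))|t-s|$. When $(\theta_\Gamma,\sigma_\Gamma)\to(\theta,\sigma)$, these Gaussian processes are therefore tight in $C[0,1]$, and they converge to the one with covariance $K_{\theta,\sigma}$. A diagonal argument gives the required sequence.

For the last claim, fix $\Gamma$ of size $m$ and $\theta'\ge-1$. Let $E_k$ be the $k\times k$ matrix with equi-correlation $-1/(k-1)$. For $k$ large, consider
\[
\Gamma'=(1-\eps)\,\Gamma\otimes E_k+\eps\,\mathbf1\mathbf1^T,\qquad\eps=(1+\theta')/(mk).
\]
Then $\theta_{\Gamma'}=\theta'$, and $\|\Gamma'-\Gamma\otimes I_k\|_F=O(1)$ as $k\to\infty$. By \eqref{eq:stab}, $(\theta',\sigma_\Gamma)$ is attainable. We conclude by taking the closure.\qed

\paragraph{Proof of Proposition~\ref{prop:tc}.}
Let $t\in(0,1)$, $h=\ind{\Phi(\cdot)\le t}$ and $x=\Phi^{-1}(t)$. For two standard Gaussian variables with correlation $\rho$, the covariance of their images by $h$ is $\rho\phi(x)^2+\rho^2g_h(\rho)$. By Plackett's identity, its derivative in $\rho$ is the bivariate density at $(x,x)$. Hence, for $0<w\le1$,
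\[
w^2g_h(-w)=\phi(x)^2\int_0^w\Big(1-\frac{e^{-x^2r/(1-r)}}{\sqrt{1-r^2}}\Big)dr .
\]
The integral is continuous and increasing in $|x|$, and $g_h\ge0$ on $[0,1]$. So there is $x_c$ such that $g_h\ge0$ on $[-1,1]$ if and only if $|x|\ge x_c$. With $t_c=\Phi(x_c)$, the two claims follow from \eqref{eq:var} and \eqref{eq:formula}.

It remains to locate $t_c$. Since $-\log(1-r^2)\le r^2/\sqrt{1-r^2}$, the integrand is nonnegative as soon as
\[
x^2\ge\max_{0\le r\le1}\frac r2\sqrt{\frac{1-r}{1+r}}=0.150\ldots,
\]
the maximum being reached at $r=(\sqrt5-1)/2$. Thus $t_c\ge\Phi(0.4)>0.34$. On the other hand, $g_h(-1)=\phi(x)^2-t^2$ for $x\ge0$. Since $\phi(0.3)<0.3814<0.382<\Phi(0.3)$, we get $t_c<\Phi(0.3)<0.39$.\qed

\end{document}
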